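# Inexact Proximal Gradient Algorithm for Nonconvex Problems: Beyond the $O(1/K)$ Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The niAPG algorithm of Yao et al. minimizes the sum of a smooth loss and a regularizer, both possibly nonconvex, with one inexact proximal step per iteration. After $K$ iterations, its squared stationarity residual is $O(1/K)$, as for the method without momentum. We propose a randomized algorithm with the same iteration cost and the rate $O(K^{-8/7})$ for the same residual. The loss needs a Lipschitz Hessian, and the regularizer needs a local condition. We verify this condition, with constants independent of the dimension, for the $\ell_0$, $\ell_q$ and Schatten-$q$ penalties ($0<q<1$), the rank penalty, and sufficiently strong log-sum penalties, with or without a sparsity or rank constraint. The exponent $8/7$ is optimal. Without either extra assumption, a variant of the algorithm accelerates an averaged residual. All limit points are critical as soon as the proximal errors tend to zero. In contrast, we show that niAPG with its default memory can have a non-critical limit point, even with exact steps.

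## 1 Introduction

Many learning problems take the form
$$\min_x F(x)\equiv f(x)+g(x), \tag{1}$$
with a smooth loss $f$ and a nonsmooth regularizer $g$. Proximal gradient (PG) methods access $g$ through
$$\operatorname{prox}_{\eta g}(w)=\arg\min_x \tfrac12\|x-w\|^2+\eta g(x).$$
Their progress is measured by the residual $\mathcal G(v)=v-\operatorname{prox}_{\eta g}(v-\eta\nabla f(v))$.

For sparse and low-rank models, $g$ is often nonconvex and its proximal step dominates the cost. Yao et al. [2017] therefore introduced niAPG, which takes a single, possibly inexact, proximal step per iteration. Their main result asserts that all limit points are critical, and that the smallest value of $\|\mathcal G\|^2$ over $K$ iterations is $O(1/K)$.

However, PG without momentum has the same rate. When $g=0$ and $\nabla^2f$ is Lipschitz, momentum gives $O(K^{-8/7})$ [Li and Lin, 2023]. This gain does not survive general constraints [Barrier, 2026]. To our knowledge, no dimension-free rate with an exponent above one was known for PG methods with the penalties listed in the abstract, whose proximal maps are discontinuous.

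In this paper, we obtain the following results.

- **A faster rate** (Theorem 4.6). With one gradient and one inexact proximal step per iteration, $\min\|\mathcal G\|^2=O(K^{-8/7})$ with any prescribed probability below one. The resulting complexity matches the known lower bound. The theorem covers the matrix completion model of Yao et al. for every regularization weight $\lambda>2$.
- **Acceleration for arbitrary $g$** (Theorem 4.3). Under the original assumptions, the residuals keep their $O(1/K)$ mean square, while their average over $T$ consecutive steps has mean square $O(1/(KT))$.
- **Critical limit points** (Theorem 4.2). The errors need only tend to zero, and $g$ can be discontinuous. The corresponding claim for niAPG is false as stated (Proposition 4.1).

Section 2 reviews earlier work, and Section 3 presents the algorithm. Section 4 analyzes it, and Section 5 applies the analysis to two models. Proofs are in the appendix.

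## 2 Related Work

We use the assumptions of Yao et al. The gradient $\nabla f$ is $L$-Lipschitz, $g$ is proper and lower semicontinuous, and $F$ is bounded below and coercive. Neither $f$ nor $g$ has to be convex. Coercivity is not needed for our rates. Norms are Euclidean (Frobenius for matrix variables), and linear maps carry the operator norm.

niAPG is recalled in Algorithm 1. Its authors take the memory $q=5$.

> **Algorithm 1: niAPG.** Choose $\eta<1/L$ and $x_0=x_1=0$. For $k=1,2,\dots$:
> 1. $y_k=x_k+\beta_k(x_k-x_{k-1})$, where $\beta_k=\frac{k-1}{k+2}$;
> 2. $v_k=y_k$ if $F(y_k)\le\max_{\max(1,k-q)\le t\le k}F(x_t)$, and $v_k=x_k$ otherwise;
> 3. $x_{k+1}=\operatorname{prox}_{\eta g}(v_k-\eta\nabla f(v_k))$, possibly inexact.

**Composite problems.** niAPG reduces the cost of the method of Li and Lin [2015]. Gu et al. [2018] obtain $O(1/K)$ rates for inexact steps with nonconvex $g$. For convex $g$, the dependence on the curvature of $f$ can be improved, while the exponent stays the same [Lan et al., 2023]. Li et al. [2017] prove rates under the Kurdyka–Łojasiewicz inequality. Such rates can be eventually faster than ours, but their onset and constants depend on the instance.

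**Faster rates.** The rate $K^{-8/7}$ corresponds to $O(\gamma^{-7/4})$ steps for accuracy $\gamma$. For $g=0$, Carmon et al. [2017] achieved this up to a logarithm, which Li and Lin [2023] removed. Extensions cover manifolds [Criscitiello and Boumal, 2023], sums of two smooth terms [Renaud et al., 2025] and smooth inequality constraints [LUR, 2026]. Matching lower bounds hold for deterministic [Zhou, 2026] and randomized methods [Zhang et al., 2026]. Cutkosky et al. [2023] accelerate averaged gradients when $g=0$. Li et al. [2026] extend their framework to stochastic composite problems.

**Borrowed ideas.** Restarting the momentum and averaging the iterates follows Li and Lin [2023]. A memoryless random step length, which turns a function difference into an expected derivative, appears in Even et al. [2021] and Zhang and Cutkosky [2024]. Closest to our energy argument is the work of Hermant et al. [2026], who use this device to reach $O(\gamma^{-7/4})$ for $g=0$. The envelope in Section 3.1 is due to Themelis et al. [2020], who study it for convex and weakly convex $g$. Here it may be nondifferentiable, and it is accessed only inexactly.

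## 3 Randomized APG for Nonconvex Problems

The proposed method is Algorithm 2. We write $x\approx_\varepsilon\operatorname{prox}_{\eta g}(w)$ if $x$ minimizes $\frac12\|\cdot-w\|^2+\eta g$ up to an additive error $\varepsilon$. The solver may return any such point, as a function of the run so far.

> **Algorithm 2: Randomized inexact APG (riAPG).** Choose $\eta\le 1/(4L)$ and $x^1\in\operatorname{dom}g$. For epochs $j=1,2,\dots$, with length $T=T_j$, tolerance $\varepsilon=\varepsilon_j$ and an integer $m=m_j\ge1$:
> 1. Set $x_0=x^j$ and $u_0=0$.
> 2. For $t=0,\dots,T-1$:
>    - draw $\tau_t$ independently, with $\Pr(\tau_t=i/T)=\frac1{T+1}\big(\frac T{T+1}\big)^i$ for $i=0,1,\dots$;
>    - set $w_t=x_t-\eta\nabla f(x_t)+\tau_tu_t$;
>    - compute $x_{t+1}\approx_\varepsilon\operatorname{prox}_{\eta g}(w_t)$;
>    - starting from $y=x_{t+1}$, repeat $y\leftarrow w_t+\eta\nabla f(y)$ a total of $m$ times;
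>    - set $\xi_t=y-x_{t+1}$ and $u_{t+1}=u_t-\xi_t/4$.
> 3. Compute $\tilde x\approx_\varepsilon\operatorname{prox}_{4\eta g}(x_0-4\eta\nabla f(x_0))$.
> 4. Let $x^{j+1}$ minimize $F$ among $\tilde x,x_0,\dots,x_T$. Output $\bar x^j=\frac1T\sum_{t=1}^Tx_t$.

We count step 3 as an iteration, so $n$ epochs take $K=\sum_{j\le n}(T_j+1)$ proximal steps. There are two variants.

- The **one-gradient variant** has $m_j=1$. It needs one new gradient per iteration, and is used when $\nabla^2f$ is Lipschitz.
- The **general variant** has $m_j=1+\lceil\log_{16}T_j\rceil$. It needs no further assumption on $f$.

Replacing $(f,g,\eta)$ by $(\eta f,\eta g,1)$ changes neither the iterates nor $\mathcal G$. **From now on, $\eta=1$ and $L\le1/4$**, unless stated otherwise.

### 3.1 Momentum with a Single Proximal Step

Let $z(x)=x-\nabla f(x)$. This map is $\frac54$-Lipschitz, and has a $\frac43$-Lipschitz inverse $Y$. Define
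$$y_t=Y(w_t),\qquad G_t=y_t-x_{t+1}.$$
Then $x_{t+1}$ is an inexact PG step from $y_t$, and $G_t$ is its residual. With exact steps, $G_t$ is a value of $\mathcal G(y_t)$. The point $y_t$ is the fixed point of the contraction $y\mapsto w_t+\nabla f(y)$, so
$$\|\xi_t-G_t\|\le4^{-m}\|G_t\|. \tag{2}$$

niAPG tests $F$ at the extrapolated point. Under a nonconvex constraint, that point is typically infeasible and the momentum is lost. Algorithm 2 instead extrapolates the argument of the envelope
$$\Phi(w)=\min_xQ_x(w),\qquad Q_x(w)=g(x)+\tfrac12\|x-w\|^2+\max_y\big\{f(y)-\tfrac12\|y-w\|^2\big\},$$
which is finite everywhere. The random length $\tau_t$ then replaces the test.

**Proposition 3.1.** *Conditionally on the run before $\tau_t$ is drawn,*
$$\mathbb E\Big[F(x_{t+1})-\langle G_t,u_t\rangle+\tfrac38\|G_t\|^2\Big]\le F(x_t)+\frac{2\|u_t\|^2}{3T}+2T\varepsilon .$$

### 3.2 Inexact Proximal Step

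Our error criterion is that of Schmidt et al. [2011] and Gu et al. [2018]. For convex $g$, a duality gap certifies it. For nonconvex $g$, it is a requirement on the inner solver, and differs from the decrease test used in niAPG.

When $g$ is nonconvex, an approximate proximal point can be far from every exact one. Step 3 addresses this by using a longer stepsize, which controls all exact proximal points at a shorter one. Let $D_j=F(x^j)-F(x^{j+1})\ge0$.

**Proposition 3.2.**

*(i) Every $p\in\operatorname{prox}_{2g}(x^j-2\nabla f(x^j))$ satisfies $\|p-x^j\|^2\le8D_j+2\varepsilon_j$.*

*(ii) Let $p\in\operatorname{prox}_{2g}(v)$ and $\zeta=(p+v)/2$. For every $w$ and every $x\in\operatorname{prox}_g(w)$, we have $\|x-p\|\le4\|w-\zeta\|$.*

## 4 Convergence Analysis

We write $\partial$ for the limiting subdifferential, and call $x$ *critical* if $0\in\nabla f(x)+\partial g(x)$. If the proximal point is not unique, $\|\mathcal G(v)\|$ denotes its largest possible value. Let
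$$\Delta=F(x^1)-\inf F,\qquad c=\sum_jT_j^2\varepsilon_j .$$
The letter $C$ denotes numerical constants.

### 4.1 Limit Points

Theorem 4.1 of Yao et al. [2017] claims that all limit points of niAPG with exact steps are critical. Its proof controls only the smallest residual in each window of $q+1$ iterations. This suffices for their rate, but the other iterates need not approach criticality.

**Proposition 4.1.** *There is a one-dimensional semialgebraic problem satisfying the assumptions of Section 2 on which niAPG, with exact steps and any $q\ge5$, has a non-critical limit point.*

**Theorem 4.2.** *Suppose that $\varepsilon_j\to0$. In every run of Algorithm 2, the sequence $\{x^j\}$ is bounded and each of its limit points is critical.*

### 4.2 Arbitrary Regularizers

For the one-gradient variant, we always make the following assumption.

**Assumption 1.** $\nabla^2f$ is $M$-Lipschitz, with $M>0$.

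Let $\ell=\sum_{t<T}(\|y_t-x_t\|+\|G_t\|)$ be the length of the path $x_0,y_0,x_1,\dots,x_T$ of an epoch.

**Theorem 4.3.** *There are random variables $Z_j\ge D_j+T_j^2\varepsilon_j$, determined by the first $j$ epochs, with the following properties.*

*(i) Conditionally on the earlier epochs, $\mathbb EZ_j\le155(\mathbb ED_j+2T_j^2\varepsilon_j)$. Hence $\mathbb E\sum_jZ_j\le310(\Delta+c)$.*

*(ii) In the general variant, every epoch satisfies, with $Z=Z_j$,*
$$\sum_{t<T}\|G_t\|^2\le Z,\quad\Big\|\frac1T\sum_{t<T}G_t\Big\|\le\frac{6\sqrt Z}T,\quad\Big\|\frac1T\sum_{t<T}\xi_t\Big\|\le\frac{4\sqrt Z}T,\quad\ell\le T\sqrt Z. \tag{3}$$

*(iii) In the one-gradient variant, (3) holds whenever*
$$MT^{3/2}\sqrt Z\le1/128. \tag{4}$$

By the *default schedule*, we mean $T_j=\lceil j^{1/6}\rceil$ together with $c<\infty$. The latter holds if the error at the $k$th proximal step is $O(k^{-8/7-\varsigma})$ for some $\varsigma>0$. This includes the $O(k^{-1.5})$ errors used in the experiments of Yao et al.

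**Corollary 4.4.**

*(i) Run the general variant for $n$ epochs of constant length $T$. For a uniformly random epoch,*
$$\mathbb E\frac1T\sum_t\|G_t\|^2\le\frac{C(\Delta+c)}K,\quad\mathbb E\Big\|\frac1T\sum_tG_t\Big\|^2\le\frac{C(\Delta+c)}{KT},\quad\mathbb E\ell^2\le\frac{CT^3(\Delta+c)}K .$$

*(ii) Run the one-gradient variant with the default schedule. Almost surely, there are radii $\delta_n=o(K^{-2/7})$ such that*
$$\min_{j\le n}\operatorname{dist}^2\Big(0,\ \operatorname{conv}\bigcup_{\|x-x^j\|\le\delta_n}\partial F(x)\Big)=o(K^{-8/7}).$$

The first bound in (i) is the rate of niAPG. The second shows that the residuals also cancel, by a further factor $T$. Part (ii) is a bound on the Goldstein subdifferential, valid for every $g$.

### 4.3 A Faster Rate for the Residual

To bound $\mathcal G$ at a single point, a condition on $g$ is unavoidable [Barrier, 2026]. The following one is local, and allows the proximal map to jump elsewhere. Section 5.2 verifies it.

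**Assumption 2.** Let $F(x)\le F(x^1)$, $v=x-2\nabla f(x)$ and $p\in\operatorname{prox}_{2g}(v)$, with $\|p-x\|\le1/M$. Then, on the open ball of radius $1/M$ around $(p+v)/2$, the map $\operatorname{prox}_g$ is single-valued and has an $M$-Lipschitz Jacobian.

Both assumptions remain true when $M$ is increased, so one constant suffices.

**Lemma 4.5.** *Under Assumptions 1 and 2, every epoch of the one-gradient variant that satisfies (4) has*
$$\|\mathcal G(\bar x^j)\|\le\frac{60\sqrt{Z_j}}{T_j}+4MT_j^2Z_j .$$

Balancing the two terms gives our main result.

**Theorem 4.6.** *Suppose that Assumptions 1 and 2 hold, and run the one-gradient variant.*

*(i) With the default schedule, almost surely*
$$\min_{j\le n}\|\mathcal G(\bar x^j)\|^2=o(K^{-8/7}).$$
*Moreover, let $\alpha\in(0,1)$ and $B=(\Delta+c)/\alpha$. With probability at least $1-\alpha$, simultaneously for all $n\ge CM^4B^2$,*
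$$\min_{j\le n}\|\mathcal G(\bar x^j)\|^2\le\frac{C(B+M^2B^2)}{K^{8/7}} .$$

*(ii) Let $0<\gamma\le1/M$, $T_j=\lfloor(M\gamma)^{-1/4}\rfloor$ and $\varepsilon_j\le10^{-8}\gamma^2$. The expected number of iterations until an output satisfies $\|\mathcal G(\bar x^j)\|\le\gamma$ is at most*
$$C\big(M^{1/4}\Delta\,\gamma^{-7/4}+(M\gamma)^{-1/4}\big).$$

The theorem bounds the exact residual, although no exact proximal step is computed. In part (i), the algorithm does not need to know $M$, $\Delta$ or the target accuracy.

**Optimality.** Return to the original units with $\eta=1/(4L)$. Take $g=0$, and let $\nabla^2f$ be $L_2$-Lipschitz. Both assumptions hold with $M=L_2/(4L)$. The leading term in (ii) for reaching $\|\nabla f\|\le\epsilon$ is then
$$O\big((F(x^1)-\inf F)\,L^{1/2}L_2^{1/4}\epsilon^{-7/4}\big).$$
For small $\epsilon$ and unrestricted dimension, every deterministic [Zhou, 2026] or randomized [Zhang et al., 2026] first-order method needs this order of queries in the worst case.

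## 5 Applications

We consider the two models used by Yao et al.

### 5.1 Image Inpainting

Their inpainting model applies the penalty $\log(1+|t|)$ to the entries of $Ax$, where $A$ takes finite differences. Moving $\log(1+|t|)-|t|$ into the loss leaves $g(x)=\lambda\|Ax\|_1$. The moved term has second derivative $-(1+|t|)^{-2}$, so Assumption 1 holds. Assumption 2 may fail, but an approximate KKT condition is still available.

**Proposition 5.1.** *Let $g(x)=\sum_ih_i([Ax]_i)$, where each $h_i$ is locally Lipschitz, with Clarke subdifferential $\partial_Ch_i$. Run the one-gradient variant with the default schedule. Almost surely, for all large $n$, there are $j\le n$ and vectors $b,\pi$ with $\pi_i\in\partial_Ch_i(b_i)$ such that*
$$\|\nabla f(\bar x^j)+A^\top\pi\|^2=o(K^{-8/7}),\qquad\|b-A\bar x^j\|^2=o(K^{-4/7}).$$

This is a trade-off. The first residual has a better rate than $1/K$, and the second has a worse one.

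### 5.2 Matrix Completion

On $d_1\times d_2$ matrices, consider
$$g(x)=\sum_i\kappa(\sigma_i(x))\ \text{ if }\operatorname{rank}x\le r,\qquad g(x)=+\infty\ \text{ otherwise}, \tag{5}$$
where $1\le r\le\min(d_1,d_2)$. We take $\kappa$ nondecreasing on $[0,\infty)$, with $\kappa(0)=0$. On $(0,\infty)$, it is $C^3$ with $\kappa''\le0\le\kappa'''$.

**Proposition 5.2.** *Suppose that one of the following holds for some $s>0$.*

*(a) There are $t_1,b>0$ such that $\kappa(t)/t\ge\kappa(t_1)/t_1+t_1/4+b$ for all $t\in(0,s]$.*

*(b) $\kappa$ is $\lambda_0$-Lipschitz, and $\sigma_1(\nabla f(x))\ge\lambda_0+s$ whenever $F(x)\le F(x^1)$. In this case, put $b=s$.*

*Suppose also that $\Lambda=\sup_{t\ge s/2}\kappa'''(t)$ is finite. Then Assumption 2 holds for every $M\ge C\max\{\Lambda,1/s,1/b\}$. The same is true for vectors, with absolute entries in place of singular values and sparsity in place of rank.*

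Condition (a) involves only the scalar penalty. It holds in the following cases.

- For $\kappa(t)=\lambda\mathbf 1_{t>0}$ and $\kappa(t)=\lambda t^q$ with $0<q<1$, it holds for every $\lambda>0$, since $\kappa(t)/t\to\infty$ as $t\downarrow0$.
- For $\kappa(t)=\lambda\log(1+t)$, it holds when $\lambda>1/2$. Indeed, $\kappa(t)/t\to\lambda$, while $\kappa(t_1)/t_1+t_1/4=\lambda-(\frac\lambda2-\frac14)t_1+O(t_1^2)$.

In the original units with $\eta=1/(4L)$, the last condition is $\lambda>2L$. The completion model of Yao et al. combines the log-sum version of (5) with a quadratic loss having $L=1$. Thus, for $\lambda>2$, Theorem 4.6 applies to it with **$M$ depending only on $\lambda$**. The matrix size, the rank bound and the data enter only through $\Delta$. Condition (b) covers weaker penalties and the pure rank constraint, provided that the loss gradient stays large enough.

## 6 Conclusion

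We have shown that one gradient and one inexact proximal step per iteration suffice for the optimal rate $O(K^{-8/7})$ on a class of sparse and low-rank problems. For arbitrary regularizers, the acceleration holds for averaged residuals, and limit points are critical under vanishing errors. The algorithm is randomized and its numerical constants are not optimized. We have not evaluated it experimentally.

## A Proof

Since $g\ge\inf F-f$ and $L\le1/4$, the sets $\operatorname{prox}_g(w)$ and $\operatorname{prox}_{2g}(w)$ are nonempty and compact for every $w$.

### A.1 Proposition 3.1

The maximum in the definition of $Q_x(w)$ is attained at $Y(w)$. It equals the convex conjugate of $\frac12\|\cdot\|^2-f$ at $w$, minus $\frac12\|w\|^2$. Hence, for $x\in\operatorname{dom}g$, the gradient $\nabla Q_x(w)=Y(w)-x$ is $\frac43$-Lipschitz.

Taking $y=x$ in the maximum shows that $Q_x\ge F(x)$, with equality at $z(x)$. Therefore
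$$\inf F\le\Phi(w)\le F(x)+\tfrac23\|w-z(x)\|^2. \tag{6}$$

The error criterion gives $Q_{x_{t+1}}(w_t)\le\Phi(w_t)+\varepsilon$, and we have $\nabla Q_{x_{t+1}}(w_t)=G_t$. Thus, for every vector $d$,
$$\max\{F(x_{t+1}),\Phi(w_t+d)\}\le Q_{x_{t+1}}(w_t+d)\le\Phi(w_t)+\varepsilon+\langle G_t,d\rangle+\tfrac23\|d\|^2 .$$
The choices $d=-\frac34G_t$ and $d=u_t/T$ give
$$F(x_{t+1})+\tfrac38\|G_t\|^2\le\Phi(w_t)+\varepsilon, \tag{7}$$
$$\langle G_t,u_t\rangle\ge T\big(\Phi(w_t+u_t/T)-\Phi(w_t)\big)-T\varepsilon-\frac{2\|u_t\|^2}{3T}. \tag{8}$$

The geometric law has $\mathbb E\tau_t=1$ and $\mathbb E\tau_t^2=2+1/T\le3$. By (2), (6), (7) and induction, $F(x_t)$, $\|G_t\|^2$ and $\|u_t\|^2$ are integrable.

Let $h(\tau)=\Phi(z(x_t)+\tau u_t)$. Shifting the index in the geometric series gives
$$T\,\mathbb E\big[h(\tau_t+1/T)-h(\tau_t)\big]=\mathbb Eh(\tau_t)-h(0)\ge\mathbb E\Phi(w_t)-F(x_t).$$
Take expectations in (7) and (8), subtract, and use $T+1\le2T$. ∎

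### A.2 Proposition 3.2

(i) Let $x=x^j$, and define
$$U_\nu(x')=f(x)+\langle\nabla f(x),x'-x\rangle+\frac{\|x'-x\|^2}{2\nu}+g(x').$$
We have $F\le U_4$ and $U_2(p)\le U_2(x)=F(x)$. Step 3 minimizes $U_4$ up to $\varepsilon_j/4$. Hence
$$F(x^{j+1})\le U_4(\tilde x)\le U_4(p)+\frac{\varepsilon_j}4\le F(x)-\frac18\|p-x\|^2+\frac{\varepsilon_j}4 .$$

(ii) The optimality of $p$ and of $x$ gives, respectively, the two inequalities
$$\langle\zeta-p,x-p\rangle-\tfrac14\|x-p\|^2\le g(x)-g(p)\le\langle w-p,x-p\rangle-\tfrac12\|x-p\|^2 .$$
Thus $\frac14\|x-p\|^2\le\langle w-\zeta,x-p\rangle$. ∎

### A.3 Proposition 4.1

Take $f=0$, $\eta=1$ and a small $\omega>0$. Let $g$ be the even function given on $[0,\infty)$ by
$$g(x)=\begin{cases}-12,&x\in\{5,10\},\\ x/2-9,&13\le x\le14,\\ \omega(x-15),&15\le x\le17,\\ +\infty,&x>17,\\ 0,&\text{otherwise}.\end{cases}$$
It is lower semicontinuous and semialgebraic, with bounded domain. Since $\partial g(14)=[1/2,\infty)$, the point $14$ is not critical. We start at $x_0=x_1=17$; a translation moves this start to zero.

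Comparing the pieces of $g$ gives the following table, where "near" means within $1/20$.

| $v$ | $\operatorname{prox}_g(v)$ |
|---|---|
| near $0$ | $v$ |
| near $5$ or $6$ | $5$ |
| near $10$, $12$ or $14$ | $10$ |
| in $[14.95,16)$ | $14$ |
| in $[16,16+\omega]$ | $14$ or $v-\omega$ |
| in $(16+\omega,17]$ | $v-\omega$ |

*Initial phase.* Until an iterate equals $14$, the iterates decrease and stay in $[16-\omega,17]$. Their step lengths satisfy $\delta_{k+1}=\beta_k\delta_k+\omega$, so $\delta_{k+1}^2-\delta_k^2\le2\omega\delta_{k+1}$. Summing gives $\delta_k\le2\sqrt\omega$. Hence $y_k\in[15,x_k]$ is accepted, which justifies this description by induction.

Each step has length at least $\omega$. So there is a first $k_0$ with $x_{k_0+1}=14$, and $|x_{k_0}-16|\le\omega+2\sqrt\omega$. As $\omega\to0$, we have $k_0\to\infty$. Fix $\omega$ so small that $|x_{k_0}-16|\le0.01$ and $\beta_k\ge0.999$ for all $k\ge k_0$.

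The next three extrapolations are near $12$, $6$ and $0$. They are accepted, since $g(x_{k_0})\ge0$ is still in memory. The resulting iterates are $10,5,a$, with $0\le a\le0.005$.

*Cycle.* Suppose that $(x_{k-1},x_k)=(5,a)$ with $0\le a\le0.005$. Since $g(a)=0$ and $q\ge5$, each test at times $k,\dots,k+5$ accepts any point with $g\le0$. The next six steps are as follows.

| time | $k$ | $k+1$ | $k+2$ | $k+3$ | $k+4$ | $k+5$ |
|---|---|---|---|---|---|---|
| extrapolation | near $-5$ | near $-10$ | in $[-15,-14.95]$ | below $-17$, rejected | near $-6$ | $-a'$ |
| next iterate | $-5$ | $-10$ | $-14$ | $-10$ | $-5$ | $-a'$ |

Here $a'=5(1-\beta_{k+5})\in[0,0.005]$. By symmetry, the pattern repeats with alternating signs. The iterate therefore equals $14$ infinitely often. ∎

### A.4 Theorem 4.2

The values $F(x^j)$ are nonincreasing, so $\{x^j\}$ is bounded and $\sum_jD_j\le\Delta$. Let $v^j=x^j-2\nabla f(x^j)$ and $p^j\in\operatorname{prox}_{2g}(v^j)$. Proposition 3.2(i) gives $p^j-x^j\to0$.

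Suppose that $x^j\to x_*$ along a subsequence. For every $x$,
$$g(p^j)+\tfrac14\|p^j-v^j\|^2\le g(x)+\tfrac14\|x-v^j\|^2 .$$
Passing to the limit by lower semicontinuity yields $x_*\in\operatorname{prox}_{2g}(x_*-2\nabla f(x_*))$. The optimality condition of this step is $0\in\nabla f(x_*)+\partial g(x_*)$. ∎

### A.5 Theorem 4.3

Fix an epoch, and condition on the earlier ones. We define a matrix $H$ and a stopping time $S$.

- In the general variant, let $H=0$ and $S=T$.
- In the one-gradient variant, let $H=\nabla^2f(x_0)$. Let $S$ be the first $t<T$ with $M\sqrt T(\|x_t-x_0\|+\|u_t\|)>1/64$, and let $S=T$ if there is none.

The event $\{t<S\}$ is known before $\tau_t$ is drawn. Put
$$W=(I-H)^{-1},\qquad N(u)=2\langle u,Wu\rangle,\qquad e_t=W\xi_t-G_t .$$
Then $\frac45I\preceq W\preceq\frac43I$. Since (2) gives $\|\xi_t\|\le\frac54\|G_t\|$,
$$N(u_{t+1})=N(u_t)-\langle W\xi_t,u_t\rangle+\tfrac18\langle\xi_t,W\xi_t\rangle\le N(u_t)-\langle G_t+e_t,u_t\rangle+\tfrac{25}{96}\|G_t\|^2. \tag{9}$$

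**Step 1: the error term.** Let $\mathbb E_t$ be the expectation over $\tau_t$. We claim that, on $\{t<S\}$,
$$\mathbb E_t|\langle e_t,u_t\rangle|\le\tfrac5{96}\mathbb E_t\|G_t\|^2+\frac{\|u_t\|^2}{3T}. \tag{10}$$

In the general variant, (2) gives $\|e_t\|\le\|G_t\|/(4\sqrt T)$. Young's inequality then gives (10), even with $\frac3{64}$ in place of $\frac5{96}$.

In the one-gradient variant, $\xi_t=z(y_t)-z(x_{t+1})=(I-H_t)G_t$, where $H_t$ is the mean of $\nabla^2f$ on the segment $[x_{t+1},y_t]$. Thus $e_t=W(H-H_t)G_t$, and
$$\|e_t\|\le\tfrac43M\max\{\|y_t-x_0\|,\|x_{t+1}-x_0\|\}\,\|G_t\|. \tag{11}$$
As $Y$ is $\frac43$-Lipschitz, $\|y_t-x_t\|\le\frac43\tau_t\|u_t\|$. The maximum in (11) is therefore at most $\|x_t-x_0\|+\frac43\tau_t\|u_t\|+\|G_t\|$. On $\{t<S\}$, this gives
$$|\langle e_t,u_t\rangle|\le\frac{(1+\frac43\tau_t)\|G_t\|\|u_t\|}{48\sqrt T}+\frac{\|G_t\|^2}{48}.$$
We have $\mathbb E_t(1+\frac43\tau_t)^2\le9$. By the Cauchy–Schwarz and Young inequalities, the first term has expectation at most $\frac1{32}(\mathbb E_t\|G_t\|^2+\|u_t\|^2/T)$. Since $\frac1{32}+\frac1{48}=\frac5{96}$, (10) follows.

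**Step 2: the energy.** Combining Proposition 3.1, (9) and (10), we obtain on $\{t<S\}$
$$\mathbb E_t\Big[F(x_{t+1})+N(u_{t+1})+\tfrac1{16}\|G_t\|^2\Big]\le F(x_t)+N(u_t)+\frac{\|u_t\|^2}T+2T\varepsilon. \tag{12}$$
Define
$$a=\mathbb ED_j+2T^2\varepsilon,\qquad b_t=\mathbb E\Big[N(u_{t\wedge S})+\tfrac1{16}\sum_{i<t\wedge S}\|G_i\|^2\Big].$$
Step 4 of the algorithm ensures that $F(x_0)-F(x_{t\wedge S})\le D_j$. Also, $\|u\|^2\le\frac58N(u)$. Summing (12) thus gives $b_t\le a+\frac1T\sum_{i<t}b_i$, and so $b_t\le(1+1/T)^ta\le3a$ for $t\le T$. Consequently,
$$\mathbb E\|u_{t\wedge S}\|^2\le2a,\qquad\mathbb E\sum_{t<S}\|G_t\|^2\le48a .$$

Let $\ell_S=\sum_{t<S}(\|y_t-x_t\|+\|G_t\|)$. The variable $\tau_t$ is independent of $u_t\mathbf 1_{t<S}$. Minkowski's inequality gives
$$(\mathbb E\ell_S^2)^{1/2}\le\tfrac43T\sqrt{6a}+\sqrt{48Ta},$$
so $\mathbb E\ell_S^2\le104T^2a$. Now set
$$Z_j=D_j+T^2\varepsilon+\sum_{t<S}\|G_t\|^2+\|u_S\|^2+\frac{\ell_S^2}{T^2}.$$
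Then $\mathbb EZ_j\le(1+48+2+104)a=155a$. Together with $\sum_jD_j\le\Delta$, this proves (i).

**Step 3: the bounds (3).** If $S<T$, then
$$\tfrac1{64}<M\sqrt T(\ell_S+\|u_S\|)\le2MT^{3/2}\sqrt Z,$$
so (4) fails. Hence $S=T$ in both (ii) and (iii). The first and last bounds in (3) follow from the definition of $Z$. The third follows from $\sum_t\xi_t=-4u_T$.

In both cases, $\|e_t\|\le\|G_t\|/(4\sqrt T)$. For the one-gradient variant, this follows from (11), since the maximum there is at most $\ell$ and $M\ell\le1/(128\sqrt T)$. Therefore
$$\Big\|\sum_tG_t\Big\|\le\Big\|W\sum_t\xi_t\Big\|+\sum_t\|e_t\|\le\big(\tfrac{16}3+\tfrac14\big)\sqrt Z\le6\sqrt Z .\qquad∎$$

### A.6 Corollary 4.4

(i) For a uniformly random $j\le n$, Theorem 4.3 gives $\mathbb EZ_j\le310(\Delta+c)/n\le620T(\Delta+c)/K$. Substitute this into (3).

(ii) We record two facts that are also used later.

*Choice of an epoch.* Let $R_n=\sum_{j>n/2}Z_j$. By Theorem 4.3(i), $R_n\to0$ almost surely. Some $j\in(n/2,n]$ has $Z_j\le2R_n/n$. Under the default schedule, $(n/2)^{1/6}\le T_j\le2n^{1/6}$ and $K\le3n^{7/6}$. This epoch therefore satisfies
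$$MT_j^{3/2}\sqrt{Z_j}\le\frac{4M\sqrt{R_n}}{n^{1/4}},\qquad\frac{\sqrt{Z_j}}{T_j}\le\frac{C\sqrt{R_n}}{K^{4/7}},\qquad T_j^2Z_j\le\frac{CR_n}{K^{4/7}}. \tag{13}$$
In particular, it satisfies (4) once $n\ge(512M)^4R_n^2$.

*Nearby subgradients.* Apply Ekeland's principle [1974] to $g+\frac12\|\cdot-w_t\|^2$ at its $\varepsilon$-minimizer $x_{t+1}$. It gives a point $\hat x_t$ within $\sqrt\varepsilon$ of $x_{t+1}$ at which this function has a limiting subgradient of norm at most $\sqrt\varepsilon$. Thus there is $s_t\in\partial g(\hat x_t)$ with
$$\|\hat x_t-x_{t+1}\|\le\sqrt\varepsilon,\qquad\|\nabla f(x_{t+1})+s_t-\xi_t\|\le2\sqrt\varepsilon. \tag{14}$$
Here we used $\xi_t=w_t-x_{t+1}+\nabla f(x_{t+1})$.

Now take the epoch in (13), and recall that $\sqrt\varepsilon\le\sqrt Z/T$. By (3) and (14), each $\hat x_t$ lies within $2T\sqrt Z$ of $x^j$. The average of the vectors $\nabla f(\hat x_t)+s_t\in\partial F(\hat x_t)$ has norm at most $7\sqrt Z/T$. The claim follows from (13). ∎

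### A.7 Lemma 4.5

Put $\rho=T\sqrt Z$. Then $M\rho\le1/128$ and $\sqrt\varepsilon\le\sqrt Z/T\le\rho$. By (3), all $x_t$ and $y_t$ lie in the closed ball $\mathcal B$ of radius $\rho$ around $x_0$.

*Localization.* Let $v=x_0-2\nabla f(x_0)$, $p\in\operatorname{prox}_{2g}(v)$ and $\zeta=(p+v)/2$. Proposition 3.2(i) gives $\|p-x_0\|\le\sqrt{8Z}\le3\rho$. Hence Assumption 2 applies to $P=\operatorname{prox}_g$ around $\zeta$. Proposition 3.2(ii) gives $P(\zeta)=p$ and $\|P'(\zeta)\|\le4$, so $\|P'\|\le5$ on the ball of radius $1/M$.

Since $\zeta-z(x_0)=(p-x_0)/2$, we have $\|z(y)-\zeta\|\le3\rho$ for all $y\in\mathcal B$. Thus $\mathcal G$ is single-valued on $\mathcal B$, with Jacobian
$$\mathcal G'(y)=I-P'(z(y))(I-\nabla^2f(y)).$$
This Jacobian has norm at most $8$, and Lipschitz constant at most $\frac{25}{16}M+5M\le7M$.

*Inexactness.* Let $\hat g(w)=\min_x\{g(x)+\frac12\|x-w\|^2\}$. Where $P$ is single-valued and continuous, $\nabla\hat g(w)=w-P(w)$. For $\|d\|\le\sqrt\varepsilon$, the segment $[w_t,w_t+d]$ lies within $4\rho$ of $\zeta$, where $\nabla^2\hat g\succeq-4I$. Hence
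$$\hat g(w_t+d)\ge\hat g(w_t)+\langle w_t-P(w_t),d\rangle-2\|d\|^2 .$$
Using $x_{t+1}$ as a candidate in the minimum gives
$$\hat g(w_t+d)\le\hat g(w_t)+\varepsilon+\langle w_t-x_{t+1},d\rangle+\tfrac12\|d\|^2 .$$
So $\langle x_{t+1}-P(w_t),d\rangle\le\frac72\varepsilon$ for all such $d$. It follows that
$$\|\mathcal G(y_t)-G_t\|=\|x_{t+1}-P(w_t)\|\le4\sqrt\varepsilon .$$
For $\varepsilon=0$, this follows from the uniqueness of $P(w_t)$.

*Averaging.* Let $\bar y$ and $\bar G$ be the means of the $y_t$ and of the $G_t$. Then $\bar y-\bar x^j=\bar G$. In the Taylor expansion of $\mathcal G$ around $\bar y$, the linear terms average to zero, so
$$\Big\|\mathcal G(\bar y)-\frac1T\sum_t\mathcal G(y_t)\Big\|\le\frac{7M}{2T}\sum_t\|y_t-\bar y\|^2\le\frac{7M}{2T}\sum_t\|y_t-x_0\|^2\le4M\rho^2 .$$
Combining these estimates with (3),
$$\|\mathcal G(\bar x^j)\|\le8\|\bar G\|+\|\mathcal G(\bar y)\|\le9\|\bar G\|+4\sqrt\varepsilon+4M\rho^2\le\frac{58\sqrt Z}T+4MT^2Z .\qquad∎$$

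### A.8 Theorem 4.6

(i) For $n\ge(512M)^4R_n^2$, Lemma 4.5 and (13) give
$$\min_{j\le n}\|\mathcal G(\bar x^j)\|\le C\big(\sqrt{R_n}+MR_n\big)K^{-4/7}.$$
The first claim follows because $R_n\to0$ almost surely. By Markov's inequality, $\sum_jZ_j\le310B$ with probability at least $1-\alpha$. On this event, $R_n\le310B$ for every $n$, which gives the second claim.

(ii) Let $Z_*=(T\gamma/128)^2$, and note that $M\gamma T^4\le1$. An epoch with $Z_j\le Z_*$ satisfies (4). Lemma 4.5 then gives
$$\|\mathcal G(\bar x^j)\|\le\Big(\frac{60}{128}+\frac4{128^2}\Big)\gamma\le\gamma .$$
Let $J$ be the first such epoch. The event $\{J\ge j\}$ is determined before epoch $j$, and $310T^2\varepsilon_j\le Z_*/2$. By Theorem 4.3(i), for every $n$,
$$Z_*\big(\mathbb E[J\wedge n]-1\big)\le\mathbb E\sum_{j\le J\wedge n}Z_j\le155\Delta+\frac{Z_*}2\,\mathbb E[J\wedge n].$$
Hence $\mathbb EJ\le2+310\Delta/Z_*$. Multiply by $T+1\le2T$, and use $\frac12(M\gamma)^{-1/4}\le T\le(M\gamma)^{-1/4}$. ∎

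### A.9 Proposition 5.1

Take the epoch in (13) and the pairs $(\hat x_t,s_t)$ in (14). The chain rule [Clarke, 1983] gives $s_t=A^\top\pi_t$, with $[\pi_t]_i\in\partial_Ch_i([A\hat x_t]_i)$. Let $\pi$ be the mean of the $\pi_t$. By (3), (14) and Taylor expansion of $\nabla f$ around $\bar x^j$,
$$\|\nabla f(\bar x^j)+A^\top\pi\|\le\frac{6\sqrt Z}T+\frac M2T^2Z .$$

Let $I_i$ be the smallest interval containing all the numbers $[A\hat x_t]_i$. The map $\partial_Ch_i$ is upper semicontinuous, with nonempty compact convex values. Its image of $I_i$ is therefore an interval, which contains $\pi_i$. Choose $b_i\in I_i$ with $\pi_i\in\partial_Ch_i(b_i)$.

The length of $I_i$ is at most $\sum_t|[A(\hat x_{t+1}-\hat x_t)]_i|$. Minkowski's inequality gives
$$\|b-A\bar x^j\|\le\|A\|\Big(\sum_{t<T-1}\|\hat x_{t+1}-\hat x_t\|+\sqrt\varepsilon\Big)\le4\|A\|\,T\sqrt Z .$$
Now apply (13). ∎

### A.10 Proposition 5.2

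We use two standard facts from matrix analysis (see, e.g., Bhatia [1997]).

The first is von Neumann's inequality $\langle x,w\rangle\le\sum_i\sigma_i(x)\sigma_i(w)$, with equality exactly when $x$ and $w$ have a common ordered singular value decomposition. It implies that every $x\in\operatorname{prox}_{\nu g}(w)$ has such a decomposition with $w$. Moreover, $\sigma(x)$ minimizes $\frac12\|t-\sigma(w)\|^2+\nu\sum_i\kappa(t_i)$ over $t\ge0$ with at most $r$ nonzero entries.

The second is the Daleckii–Krein formula. If a scalar function $\psi$ is $C^2$ near the eigenvalues $\lambda_i$ of a symmetric matrix, then the associated matrix function is $C^2$ there. In an eigenbasis, its second derivative in the directions $E,E'$ has entries
$$\sum_l\psi^{[2]}(\lambda_i,\lambda_l,\lambda_j)\,(E_{il}E'_{lj}+E'_{il}E_{lj}), \tag{15}$$
where $\psi^{[2]}$ is the second divided difference. If $\psi'$ is $\Lambda'$-Lipschitz on $\mathbb R$, then $|\psi^{[2]}|\le\Lambda'/2$. The matrix (15) then has Frobenius norm at most $\Lambda'\|E\|\|E'\|$.

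Let $x,v,p$ be as in Assumption 2, and let $\zeta=(p+v)/2$. Denote the singular values by $v_i$, $p_i$ and $\zeta_i=(p_i+v_i)/2$, extended by zeros. Let $k=\operatorname{rank}p$. For $i\le k$, optimality gives
$$v_i=p_i+2\kappa'(p_i),\qquad\kappa''(p_i)\ge-\tfrac12. \tag{16}$$

**Step 1: nonzero singular values of $p$ are at least $s$.** Up to a constant and a factor $2$, the objective in coordinate $i$ is
$$\phi_i(t)=\kappa(t)+t^2/4-tv_i/2,\qquad\phi_i(0)=0 .$$

In case (a), let $\mu=\kappa(t_1)/t_1+t_1/4$. The condition itself forces $t_1>s$. Suppose that $0<p_i\le s$. Then $\phi_i(p_i)\le0$ gives $v_i/2\ge\mu+b$. It follows that
$$\phi_i(p_i)\ge-p_i(v_i/2-\mu-b)>-t_1(v_i/2-\mu)=\phi_i(t_1),$$
which contradicts optimality. In addition, if $k<r$, then $\phi_{k+1}(t_1)\ge0$, and so $\zeta_{k+1}\le\mu$.

In case (b), $\sigma_1(v-p)\ge2(\lambda_0+s)-\|x-p\|\ge2\lambda_0+s$. By (16), $0\le v_i-p_i\le2\lambda_0$ for $i\le k$. Hence $v_{k+1}\ge2\lambda_0+s$. This makes $\phi_{k+1}(t)$ negative for small $t>0$, which forces $k=r$. Finally, $p_k\ge v_k-2\lambda_0\ge s$.

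**Step 2: the rank is locally constant.** Let $a=\min\{s/2,1/(4\Lambda)\}$, with $a=s/2$ if $\Lambda=0$. Take $M\ge\max\{8/a,2/b\}$. Let $\|w-\zeta\|<1/M$ and $X\in\operatorname{prox}_g(w)$. Singular values are $1$-Lipschitz, so Proposition 3.2(ii) gives
$$|\sigma_i(X)-p_i|\le4/M\le a/2,\qquad|\sigma_i(w)-\zeta_i|\le1/M\le a/8 .$$
In particular, $\operatorname{rank}X\ge k$.

If the rank were larger, then $k<r$ and we would be in case (a). The value $t=\sigma_{k+1}(X)\in(0,s]$ must do at least as well as zero. This gives
$$\mu+b\le\kappa(t)/t+t/2\le\sigma_{k+1}(w)\le\mu+1/M,$$
which is impossible. Thus $\operatorname{rank}X=k$. If $k=0$, the proximal map vanishes on the ball and we are done.

**Step 3: smoothness.** Let $k\ge1$ and $\theta(t)=t+\kappa'(t)$. For $i\le k$, optimality gives $\theta(\sigma_i(X))=\sigma_i(w)$. By (16) and the choice of $a$, we have $\theta(p_k)=\zeta_k$, and on $[p_k-a,\infty)$,
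$$\tfrac14\le\theta'\le1,\qquad|\theta''|\le\Lambda .$$
The inverse $\psi$ of this restriction of $\theta$ is therefore defined on $[\zeta_k-a/4,\infty)$. It satisfies $0\le\psi'\le4$ and $|\psi''|\le64\Lambda$.

Set $\psi=0$ on $[0,\zeta_{k+1}+a/4]$. Since $\zeta_k-\zeta_{k+1}\ge p_k/2$, the gap between the two intervals has length at least $p_k/4$. At its right end, $0\le\psi\le p_k$. Fill the gap with the cubic that matches the values and slopes at both ends. Its second derivative is bounded in absolute value by
$$\frac{6p_k}{(p_k/4)^2}+\frac{16}{p_k/4}\le\frac{160}s .$$
Extend $\psi$ to an odd function. Then $\psi'$ is Lipschitz with constant $\Lambda'=\max\{64\Lambda,160/s\}$, and $\psi$ is $C^2$ near $0$ and near every $\pm\sigma_i(w)$.

We have shown that $\sigma_i(X)=\psi(\sigma_i(w))$ for all $i$. Since $X$ and $w$ share singular vectors,
$$\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}=\psi\begin{pmatrix}0&w\\w^\top&0\end{pmatrix}.$$
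Thus $X$ is unique. By (15), the map $w\mapsto X$ has a $\sqrt2\Lambda'$-Lipschitz Jacobian. Taking also $M\ge\sqrt2\Lambda'$ proves the matrix statement.

For the vector statement, identify vectors with diagonal matrices. By von Neumann's inequality, every vector proximal point is also a matrix proximal point. The argument above therefore applies, and its conclusion restricts to diagonal matrices. ∎
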